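# Discrete models of optimal size for multi-row facility layout with arbitrary department lengths

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hungerländer and Anjos proved that the Multi-Row Facility Layout Problem with integer department lengths has an optimal solution on the half grid. The problem therefore becomes space-free once enough spacing departments are added, but their number grows with the lengths. We remove both the integrality assumption and this growth. For $n$ departments of arbitrary positive real lengths, there is a set of $O(n^2\log n)$ spacing departments, determined by the lengths alone, that preserves an optimal layout for every number of rows and all non-negative weights. The half-grid theorem is a special case. Among sets chosen independently of the weights, this order is best possible in the worst case for every number of rows between $3$ and $n/2$. For two rows the worst-case number lies between $n^{2-o(1)}$ and $O(n^2)$. For a fixed number of at least three rows and integer lengths bounded by $L\ge48$, it is $\Theta(n\min\{\log L,n\log n\})$. The general construction uses enumeration. For rational lengths, a set of size $O(n^4)$ can be computed in polynomial time.

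**Key Words:** Facilities planning and design, row layout, discretization, subset sums, combinatorial optimization.

## 1 Introduction

Facility layout problems ask for a placement of departments that keeps the cost of the traffic between them low. In many manufacturing systems the material-handling equipment confines the departments to parallel rows. This leads to the Multi-Row Facility Layout Problem (MRFLP).

The data are $n$ departments with lengths $\ell_i>0$, a number $m$ of rows, and weights $c_{ij}\ge0$. A *layout* gives each department $i\in[n]:=\{1,\dots,n\}$ a row $r(i)\in[m]$ and a center $x_i\ge\ell_i/2$. Departments $i$ and $j$ *overlap* if $|x_i-x_j|<(\ell_i+\ell_j)/2$, and overlapping departments must lie in different rows. The goal is to minimize
$$\sum_{i<j}c_{ij}|x_i-x_j|.\tag{1}$$
Let $i^-$ be the left neighbor of $i$ in its row. If there is none, put $i^-=0$, where $x_0=\ell_0=0$. The *gap* in front of $i$ is
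$$g_i=x_i-x_{i^-}-\tfrac12(\ell_i+\ell_{i^-}).$$
In the Space-Free Multi-Row Facility Layout Problem (SF-MRFLP) all gaps must vanish, so that only discrete decisions remain.

To obtain a discrete model of the (MRFLP), one adds *spacing departments*, or *spaces*, all of whose weights are zero. A finite multiset $K$ of positive lengths *fills* a layout if it has disjoint submultisets with sums $g_1,\dots,g_n$. We call $K$ *exact* for $\ell$ and $m$ if, for every choice of weights, it fills some optimal layout. Unused spaces can be placed at the right end of a row. Hence $K$ is exact precisely when the (SF-MRFLP) with these spaces always has the same optimal value as the (MRFLP). Independence of the weights is essential, since otherwise one could solve the problem first and take its optimal gaps as spaces.

Let $\sigma(n,m)$ be the least number such that any $n$ positive real lengths admit an exact set of at most that size. Define $\sigma(n,m,L)$ in the same way for integer lengths at most $L$. Logarithms are to base $2$.

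**Toy Example.** Take two rows and the lengths $\ell_1=\ell_2=1$, $\ell_3=\alpha$, $\ell_4=\beta$ with $1<\alpha<\beta$. Let $c_{12}=1$, let $c_{13}$ and $c_{24}$ be sufficiently large, and let the other weights vanish. An optimal layout aligns $1$ with $3$ and $2$ with $4$. Departments $1$ and $4$ touch in one row, and departments $3$ and $2$ leave a gap of $(\beta-\alpha)/2$ in the other. Thus gaps arise by cancellation. They can be arbitrarily small, and they need not be commensurable with any department length.

The key theorem of Hungerländer and Anjos [8, Theorem 2] states that, for integer lengths, some optimal layout lies on the half grid. We extend it to all real lengths in a form that yields
$$\sigma(n,m)\le14n^2\log(22n)\qquad\text{for all }m.$$
To our knowledge, this is the first bound for unequal lengths that depends on $n$ alone. We also determine how far it can be reduced. For large $n$,
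$$\begin{aligned}
&\sigma(n,m)=\Theta(n^2\log n)&&\text{for }3\le m\le n/2,\\
&\sigma(n,m,L)=\Theta\big(n\min\{\log L,\,n\log n\}\big)&&\text{for fixed }m\ge3\text{ and all }L\ge48,\\
&n^{2-o(1)}\le\sigma(n,2)\le560n^2.
\end{aligned}$$
In particular, the worst-case order is strictly larger for three rows than for two.

Section 2 reviews earlier work. Section 3 proves the main result, Theorem 1, and the other upper bounds. Section 4 contains the lower bounds, and Section 5 lists open questions.

## 2 Previous Approaches and Related Techniques

### 2.1 Models for Space in Row Layouts

Let the lengths be integers with sum $M$. The half-grid theorem shows that $2(m-1)M$ spaces of length $1/2$ suffice [8, Corollary 3]. For a given row assignment, spaces whose lengths are powers of two reduce this number to $O(n\log M)$ [8, Lemma 6]. Rational lengths can be scaled to integers, but then both counts depend on the precision of the data. Incommensurable lengths are not covered.

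For equal lengths, Anjos, Fischer and Hungerländer [1] proved that spaces of the common length suffice, and they gave exact expressions for the number of such spaces needed. For general lengths, Fischer, Fischer and Hungerländer [5] developed mixed-integer linear models in which positions are continuous variables.

### 2.2 Subset Sums and Diophantine Approximation

A set of numbers is *dissociated* if its subset sums are pairwise distinct. We use two standard arguments, both found in Lev and Yuster [10]. A maximal dissociated subset generates the whole set with coefficients in $\{-1,0,1\}$, and its size can be bounded by counting subset sums. Candela and Helfgott [3] compare several related notions of dimension. Because a space cannot be subtracted, we need coefficients in $\{0,1\}$ and positive generators. Lemma 3 achieves this with a constant-factor loss.

Our polynomial-time construction rests on the decomposition of Frank and Tardos [6]. Lemma 12 adapts the triangular constructions used by Lindström [11] for coin weighing and by Håstad [7] for threshold functions. Lemma 16 uses lattice points on a sphere. This idea is due to Behrend [2], and our use of it is modeled on the matching vector codes of Dvir, Gopalan and Yekhanin [4].

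## 3 A Discrete Model for Arbitrary Department Lengths

### 3.1 Beyond the Half Grid

A *subset sum* of a multiset is the sum of a possibly empty submultiset.

**Theorem 1** *For any positive real lengths $\ell_1,\dots,\ell_n$ there is a multiset $B$ of at most $14n\log(22n)$ positive numbers with the following property. For every number of rows and all non-negative weights, the (MRFLP) has an optimal layout in which every gap is a subset sum of $B$. This also holds if the row assignment is prescribed. If the lengths are integers, then $B$ can be chosen to consist of multiples of $1/2$.*

For integer lengths, all centers of such a layout are multiples of $1/2$. Theorem 1 therefore contains the half-grid theorem. Its proof uses three lemmas.

A row assignment $r$ and a permutation $\pi$ of $[n]$ determine an order in each row, and hence the neighbors $i^-$. The set of layouts is the union of the finitely many polyhedra
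$$Q(r,\pi)=\{x\in\mathbb R^n:\ x_{\pi_1}\le\dots\le x_{\pi_n},\ g_i\ge0\text{ for all }i\}.$$
Each lies in the non-negative orthant, and on each the cost (1) is linear and non-negative. So the optimum is attained at a vertex of one of them, whether or not $r$ is prescribed. We call these vertices *basic layouts*. The first lemma records what the shifting argument of [8] gives for real lengths.

**Lemma 2** *In a basic layout, $x_i\le\sum_k\ell_k$ for every $i$. Moreover $2g_i=a_i^\top\ell$ for vectors $a_i\in\mathbb Z^n$ with $\|a_i\|_1\le2n$. If $m=2$, these vectors can be chosen with $\sum_i\|a_i\|_1\le2n$.*

**Proof.** Form a graph on $\{0\}\cup[n]$. Join $i$ to $i^-$ if $g_i=0$, and join two departments if their centers coincide. If a component did not contain $0$, it could be shifted slightly in both directions within $Q(r,\pi)$. This is impossible at a vertex, so the graph is connected.

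Along an edge $uv$, the difference $2(x_u-x_v)$ is $0$ or $\pm(\ell_u+\ell_v)$. Summing along a simple path from $0$ to $i$ gives the bound on $x_i$. Summing along a simple path from $i^-$ to $i$ and subtracting $\ell_i+\ell_{i^-}$ expresses $2g_i$ with integer coefficients of absolute value at most $2$.

Now let $m=2$. Let $\xi_1<\dots<\xi_k$ be the points that are centers of two departments, and put $\xi_0=0$. A department with $x_i>\xi_k$ has $g_i=0$, since otherwise it and its successors in its row would be disconnected from $0$.

Let $S_s$ consist of the departments with center in $(\xi_{s-1},\xi_s]$. Suppose that two departments $i,j\in S_s$ have positive gaps. If they share a row and $x_i<x_j$, then the departments from $i$ to $j^-$ are disconnected from $0$. If they lie in different rows, then $i$, $j$ and all their successors are disconnected from $0$. Hence $S_s$ has at most one positive gap. For either row $\rho$,
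$$\xi_s-\xi_{s-1}=\sum_{j\in S_s,\ r(j)=\rho}\Big(g_j+\tfrac12(\ell_j+\ell_{j^-})\Big).$$
Subtracting the two equations expresses that gap with $\|a_i\|_1\le2|S_s|$. Take $a_i=0$ for the vanishing gaps and sum over $s$. $\square$

The vectors $a_i$ have entries of both signs. The next lemma eliminates the subtractions.

**Lemma 3** *Let $X$ be a finite set of positive reals whose dissociated subsets have at most $N$ elements. Then there is a multiset $B$ of at most $7N$ positive reals such that every element of $X$ is a subset sum of $B$. If $X$ consists of integers, then $B$ can be chosen to consist of integers.*

**Proof.** Scan $X$ in increasing order, and keep an element whenever the kept set remains dissociated. Call the result $D$. Then $|D|\le N$, and every $x\in X$, kept or rejected, has a representation
$$x=\sum_{d\in D,\ d\le x}\varepsilon_d\,d,\qquad\varepsilon_d\in\{-1,0,1\}.\tag{2}$$

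For $j\in\mathbb Z$ let $D_j=D\cap[2^j,2^{j+1})$ and $N_j=|D_j|$. Let $J=\{j:N_j>0\}$, and put $\delta_j=2^{j-N_j}$ for $j\in J$. The multiset $B$ has two parts.

1. For each $j\in J$ and $d\in D_j$, it contains the remainders of $d$ and of $-d$ modulo $\delta_j$, taken in $[0,\delta_j)$. Zero remainders are omitted.
2. It contains the differences $2^{e_{k+1}}-2^{e_k}$, where $e_1<e_2<\cdots$ are the elements of
$$E=\bigcup_{j\in J}\{j-N_j,\dots,j+N_j+2\}.$$

The first part has at most $2N$ elements. The second has at most $\sum_{j\in J}(2N_j+3)\le5N$.

Fix $x\in X$. In (2), round each term $\varepsilon_dd$ with $d\in D_j$ down to a multiple of $\delta_j$. The amount removed is a subset sum of the first part of $B$. It is at most
$$\sum_{j\in J,\ 2^j\le x}N_j2^{j-N_j}\le\sum_{j:\ 2^j\le x}2^{j-1}\le x.$$
What remains is a number $y=\sum_{j\in J}y_j\ge0$ with $y_j\in\delta_j\mathbb Z$ and $|y_j|\le N_j2^{j+1}$. We show that $y$ is a subset sum of the second part.

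Let $e\notin E$ be an integer, and let $j\in J$. If $j-N_j>e$, then $y_j$ is a multiple of $2^{e+1}$. Otherwise $j+N_j+2<e$. In that case $u:=e-j-3\ge N_j\ge1$, and $|y_j|\le u2^{e-u-2}$. Distinct $j$ give distinct $u$, so the finitely many terms of this second kind have total absolute value less than
$$2^{e-2}\sum_{u\ge1}u2^{-u}=2^{e-1}.$$
Thus $y$ is at distance less than $2^{e-1}$ from a multiple of $2^{e+1}$. In the terminating binary expansion of $y$, the digits in positions $e$ and $e-1$ are therefore equal.

It follows that every maximal run of ones, say in positions $e,\dots,e'-1$, has $e,e'\in E$. The run contributes $2^{e'}-2^e$, which is a sum of consecutive differences from the second part of $B$. Different runs use different differences. This proves the first assertion.

If $X$ consists of integers, then all remainders are integers, because they vanish when $\delta_j\le1$. Hence $y$ is an integer. The differences with $e_k<0$ are then never used and can be deleted. $\square$

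**Lemma 4** *For every integer $q\ge1$ there is a multiset $B_q$ of at most $14n\log(11q)$ positive reals whose subset sums include all positive numbers $\frac12a^\top\ell$ with $a\in\mathbb Z^n$ and $\|a\|_1\le q$. For integer lengths, its elements can be chosen to be multiples of $1/2$.*

**Proof.** Let $X$ be the set of positive values $a^\top\ell$ with $a\in\mathbb Z^n$ and $\|a\|_1\le q$. Suppose that $X$ has a dissociated subset of size $N=\nu n$. Its $2^N$ distinct subset sums have the form $b^\top\ell$ with $b\in\mathbb Z^n$ and $\|b\|_1\le Nq$. Therefore
$$2^N\le2^n\binom{Nq+n}{n}\le\big(2\mathrm e(\nu q+1)\big)^n.$$
If $\nu\ge4$, this gives $2^\nu\le11\nu q\le11q\,2^{\nu/2}$, so $\nu\le2\log(11q)$. The last inequality also holds if $\nu<4$. Apply Lemma 3 and halve all elements. $\square$

**Proof of Theorem 1.** Take $B=B_{2n}$ and an optimal basic layout. By Lemmas 2 and 4, each of its gaps is a subset sum of $B$. $\square$

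**Corollary 5** *For all $n$ and $m$ we have $\sigma(n,m)\le14n^2\log(22n)$.*

**Proof.** Use one copy of $B$ for each of the $n$ gaps. $\square$

In particular, the semidefinite model of [8] for a given row assignment can be set up for arbitrary lengths, with a matrix whose order is polynomial in $n$ alone.

### 3.2 Reducing and Computing the Set of Spaces

With two rows, the gaps share one bound on their coefficients. This saves the logarithmic factor.

**Lemma 6** *We have $\sigma(n,2)\le560n^2$.*

**Proof.** By Lemma 2, for each $j\ge0$ at most $4n/2^j$ gaps of a basic layout satisfy $2^{j-1}<\|a_i\|_1\le2^j$. Taking $\lfloor4n/2^j\rfloor$ copies of $B_{2^j}$ for every $j$ therefore gives an exact set. Its size is at most $56n^2\sum_{j\ge0}(j+4)2^{-j}=560n^2$. $\square$

For short integer lengths, a minor variant of [8, Lemma 6] is preferable to Theorem 1.

**Lemma 7** *We have $\sigma(n,m,L)\le n\log(8mL)$.*

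**Proof.** By Lemma 2, the gaps of a basic layout are multiples of $1/2$ with sum at most $mnL$. Let $2^k$ be the least power of two with $2^k\ge mL$. Then $\sum_i\lfloor g_i/2^k\rfloor\le n$. Expanding the remainders in binary shows that $n$ copies of each of $\frac12,1,\dots,2^k$ fill the layout. $\square$

The construction of $B$ enumerates exponentially many vectors. A larger set can be found in polynomial time.

**Lemma 8** *For rational lengths, a set of $O(n^4)$ spaces that is exact for every $m$ can be computed in polynomial time.*

**Proof.** We use the following result [9, Proposition 1.39]. Given $\alpha\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^n$ and an integer $q$ with $1\le q\le2^{n(n+1)/4}\varepsilon^{-n}$ and $\|q\alpha-v\|_\infty\le\varepsilon$.

Following [6], put $w_1=\ell$. While $w_i\ne0$, apply this result to $\alpha=w_i/\|w_i\|_\infty$ and $\varepsilon=1/(4n)$ to obtain $q_i$ and $v_i$. Set
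$$\lambda_i=\|w_i\|_\infty/q_i,\qquad w_{i+1}=w_i-\lambda_iv_i.$$
Then $\|v_i\|_\infty\le q_i$ and $\|w_{i+1}\|_\infty\le\lambda_i/(4n)$. Coordinates of $\alpha$ equal to $0$ or $\pm1$ are approximated exactly, so the support shrinks in every step. Hence $\ell=\sum_{i=1}^k\lambda_iv_i$ with $k\le n$. Step $i$ multiplies a common denominator by at most $q_i$, so all numbers have polynomial encoding length.

Put $Z_i=2nq_i$. For $i\ge2$ we have $Z_i\lambda_i\le\lambda_{i-1}/2$, and thus $\mu_i:=\lambda_{i-1}-(Z_i+1)\lambda_i>0$. Let $a\in\mathbb Z^n$ satisfy $\|a\|_1\le2n$ and $a^\top\ell>0$. The integers $z_i=a^\top v_i$ satisfy $|z_i|\le Z_i$. The first nonzero one, $z_j$, is positive because $|a^\top w_{j+1}|\le\lambda_j/2$. Telescoping gives
$$a^\top\ell=(z_j-1)\lambda_j+\sum_{i>j}\big(\mu_i+(Z_i+z_i)\lambda_i\big)+\lambda_k.$$
This is a subset sum of the multiset formed by $\lambda_k$, the numbers $\mu_i$, and the numbers $2^e\lambda_i$ with $e\in\mathbb Z$ and $1\le2^e\le2Z_i$. Since $\log Z_i=O(n^2)$, that multiset has $O(n^3)$ elements. Halve them, take $n$ copies, and apply Lemma 2. $\square$

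## 4 Tightness of the Bounds

For the lower bounds we fix the lengths and vary the weights. Each choice of weights forces many small gaps of one order of magnitude, and different choices force different orders of magnitude. Only gaps between two departments are used, so layouts may be translated and reflected freely.

### 4.1 Forcing and Counting Gaps

**Lemma 9** *Let $F_1,\dots,F_k$ be cost functions of the form (1). Then there are non-negative weights for which every optimal layout minimizes $(F_1,\dots,F_k)$ lexicographically.*

**Proof.** Let $V$ be the finite set of values of $(F_1,\dots,F_k)$ on basic layouts, and let $v^*$ be its lexicographic minimum. Every point of $Q(r,\pi)$ is a convex combination of vertices plus a recession vector. Each $F_i$ is linear and non-negative on $Q(r,\pi)$. So the value of any layout is a convex combination of elements of $V$ plus a non-negative vector, and it is lexicographically at least $v^*$.

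For small $\varepsilon>0$, the vector $v^*$ is the unique minimizer of $\sum_i\varepsilon^iv_i$ over $V$. Every layout minimizing $\sum_i\varepsilon^iF_i$ then has the value $v^*$. $\square$

We also use the following observation. Suppose that the departments are split into groups with zero weights between groups. Since the groups can be placed far apart, every optimal layout restricts to an optimal layout of each group. A gap between two departments in such a restriction is also a gap of the whole layout, provided that it is shorter than every department.

**Lemma 10** *Fix $\ell$ and $m$, and let $\gamma_1,\dots,\gamma_k>0$ satisfy $\gamma_{j+1}\ge\frac32\gamma_j$. Suppose that for each $j$ there are weights such that, in every optimal layout, the gaps of length at most $\gamma_j$ have total length at least $t\gamma_j$. Then every exact set has at least $tk/3$ elements.*

**Proof.** Let $K$ be exact. A gap of length at most $\gamma_j$ can only be filled by spaces of length at most $\gamma_j$. Hence
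$$tk\le\sum_{j=1}^k\ \sum_{s\in K,\ s\le\gamma_j}\frac{s}{\gamma_j}=\sum_{s\in K}\ \sum_{j:\ \gamma_j\ge s}\frac s{\gamma_j}\le|K|\sum_{i\ge0}\Big(\frac23\Big)^i=3|K|.\qquad\square$$

### 4.2 Three or More Rows

**Theorem 11**

*(a) For fixed $m\ge3$, all sufficiently large $n$ and all $L\ge48$,*
$$\sigma(n,m,L)=\Theta\big(n\min\{\log L,\ n\log n\}\big),$$
*with constants depending only on $m$.*

*(b) For all sufficiently large $n$ and $3\le m\le n/2$, we have $\sigma(n,m)=\Theta(n^2\log n)$ with absolute constants.*

We first construct numbers whose subset sums have many different orders of magnitude. For a function $w$ and a set $A$, write $w(A)=\sum_{z\in A}w(z)$.

**Lemma 12** *Let $d\ge1$ and $\Lambda_d=2^{(d+2)(2^d-1)}$. There are integers $w(z)$, $z\in\{-1,1\}^d$, with $\sum_z|w(z)|\le\Lambda_d$, and $d2^{d-1}$ sets $A_j\subseteq\{-1,1\}^d$ of size at most $2^{d-1}$, such that $w(A_1)>0$ and $w(A_{j+1})\ge\frac32w(A_j)$.*

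**Proof.** List the nonempty subsets $S_1,\dots,S_{2^d-1}$ of $[d]$ by nondecreasing size. Put $\chi_i(z)=\prod_{s\in S_i}z_s$ and $R=2^{d+2}$, and let $w=\sum_iR^{i-1}\chi_i$. Then $\sum_z|w(z)|\le2^{d+1}R^{2^d-2}\le\Lambda_d$.

For each $i$ and each $u\in\{1,2,4,\dots,2^{|S_i|-1}\}$, choose $u$ sign patterns on $S_i$ with product $1$. Let $A$ consist of all their extensions to $[d]$. Then $|A|=u2^{d-|S_i|}\le2^{d-1}$ and $\chi_i(A)=|A|$. For $i'>i$, the set $S_{i'}$ has a coordinate outside $S_i$, so $\chi_{i'}(A)=0$. For $i'<i$ we have $|\chi_{i'}(A)|\le|A|$. Therefore
$$w(A)=(1+\theta)\,|A|R^{i-1}\qquad\text{with }|\theta|\le\frac1{R-1}\le\frac17.$$
There are $\sum_i|S_i|=d2^{d-1}$ such sets. Since $1\le|A|<R$, the numbers $|A|R^{i-1}$ are distinct powers of two. After sorting, consecutive values $w(A)$ have ratio at least $2\cdot\frac68=\frac32$. $\square$

The next construction adds up a list of perturbations and then repeats the sum as a gap many times.

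**Lemma 13** *Let $m\ge3$, $h\ge1$ and $\Lambda>0$. Let $\omega_1,\dots,\omega_{2h+1}$ be reals with non-negative partial sums and $\sum_i|\omega_i|\le\Lambda$, and suppose that $\omega_i=0$ for odd $i$ and for $i=2$. For $i\in[2h+1]$, let stack $i$ consist of one long department of length $5\Lambda+\omega_i$ and $m-2$ short departments of length $2\Lambda$. Put*
$$s_i=\omega_2+\omega_4+\dots+\omega_{2i-2}+\tfrac12\omega_{2i}.$$
*There are weights such that, in every optimal layout, the departments of each stack $i$ have a common center $\xi_i$ and, up to translation and reflection,*
$$\xi_{2i+1}=5i\Lambda\quad(0\le i\le h),\qquad\xi_{2i}=(5i-3)\Lambda+s_i\quad(1\le i\le h).\tag{3}$$

**Proof.** The positions (3) are feasible. The long departments of the odd stacks fit end to end in one row, and those of the even stacks do so in a second row. Since $0\le s_i\le\Lambda$, consecutive stacks are at least $2\Lambda$ apart. So the short departments fit in the other $m-2$ rows.

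In an arbitrary layout, let $\xi_i$ be the center of the long department of stack $i$. Let $F_1$ be the sum of all distances within stacks, and put
$$F_2=\sum_i|\xi_{i+1}-\xi_i|,\qquad F_3=\sum_i|\xi_i-\xi_1|.$$
Choose weights by Lemma 9 and consider an optimal layout. Comparison with (3) gives $F_1=0$ and $F_2\le5h\Lambda$. We claim that
$$|\xi_i-\xi_j|\ge2\Lambda\quad\text{if }i\ne j,\tag{4}$$
$$\xi_k-\xi_i\ge5\Lambda+\tfrac12(\omega_i+\omega_k)\quad\text{if }\xi_i<\xi_j<\xi_k.\tag{5}$$
If (4) failed, then $2m-2>m$ departments would overlap pairwise. If (5) failed, the long departments of stacks $i$ and $k$ would overlap. By (4) we would also have
$$\xi_j-\xi_i<3\Lambda+\tfrac12(\omega_i+\omega_k)\le\tfrac12\big((5\Lambda+\omega_i)+2\Lambda\big).$$
So the long department of stack $i$ would overlap every department of stack $j$, and by symmetry so would that of stack $k$. This gives $m+1$ pairwise overlapping departments, which is impossible.

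Apply (5) to successive pairs among the first, third, fifth, … stacks from the left. It follows that the extreme centers are at least $(5h-1)\Lambda$ apart. If the walk $\xi_1,\dots,\xi_{2h+1}$ changed direction, then by (4) it would cover an interval of length $2\Lambda$ twice. This would give $F_2\ge(5h+1)\Lambda$, a contradiction.

We may therefore assume $0=\xi_1<\dots<\xi_{2h+1}$. By (4), (5) and induction, each $\xi_i$ is at least its value in (3). Lexicographic optimality forces equality first in $F_2$ and then in $F_3$. Hence (3) holds. $\square$

**Proof of Theorem 11.** The upper bounds follow from Corollary 5 and Lemma 7.

For the lower bounds, put $h=\lfloor(n-m+1)/(2m-1)\rfloor$. Choose $d\ge1$ with $2^d\le h$, and take $\Lambda=\Lambda_d$ and $w$ from Lemma 12. We use

- $(m-2)(2h+1)$ departments of length $2\Lambda$,
- $2h+1$ departments of length $5\Lambda$,
- one department of length $5\Lambda+w(z)$ for each $z\in\{-1,1\}^d$.

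These are at most $n$ departments, and we pad the list with departments of length $2\Lambda$. All lengths are integers in $[2\Lambda,6\Lambda]$.

Fix a set $A=A_j$ and put $\gamma=w(A)\in(0,\Lambda]$. Let $\omega_4,\omega_6,\dots,\omega_{2|A|+2}$ be the numbers $w(z)$, $z\in A$, in nonincreasing order, and let all other $\omega_i$ vanish. The positive terms come first and the total is $\gamma>0$, so all partial sums are non-negative. Form the stacks of Lemma 13 from our list, and give all unused departments zero weights.

Consider an optimal layout and an index $i$ with $|A|+2\le i\le h$. Stacks $2i-1$ and $2i$ are at distance $2\Lambda+\gamma\le3\Lambda$. Their long departments have length $5\Lambda$, so they overlap each other and all short departments of both stacks. The short departments of the two stacks must therefore occupy the same $m-2$ rows. In each of these rows they leave a gap of length exactly $\gamma$, into which no department fits.

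There are at least $h/2-1$ such indices $i$. By Lemma 10, every exact set has at least
$$\tfrac13\,(h/2-1)\,d2^{d-1}\tag{6}$$
elements.

For (a), let $d$ be maximal subject to $2^d\le h$ and $6\Lambda_d\le L$. The choice $d=1$ is admissible for large $n$, because $6\Lambda_1=48$. By maximality, either $2^{d+1}>h$ or $\log L<\log(6\Lambda_{d+1})=O(d2^d)$. Hence $d2^d=\Omega(\min\{\log L,h\log h\})$. Since $h=\Theta(n)$ for fixed $m$, the bound (6) proves (a).

For (b), carry out the construction for three rows with $n-m+3\ge n/2$ departments and $d=\lfloor\log h\rfloor$. Add $m-3$ departments of length $10h\Lambda$, and include their distances from $\xi_1$ in $F_1$. An optimal $m$-row layout still has $F_1=0$ and $F_2\le5h\Lambda$. So the added departments overlap each other and every department of every stack. The stacks are thus confined to three rows, and the argument above applies unchanged. Now $h=\Omega(n)$ uniformly in $m$, so (6) is $\Omega(n^2\log n)$. $\square$

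### 4.3 Two Rows

By Lemma 6, two rows require asymptotically fewer spaces. Nevertheless the exponent is still $2$.

**Theorem 14** *As $n\to\infty$,*
$$n^2\,2^{-O((\log n)^{2/3}\log\log n)}\le\sigma(n,2)\le560n^2.$$

With two rows, Lemma 2 limits how often a long sum of lengths can recur as a gap. We therefore obtain the same amount of empty space from many disjoint groups of departments. The next lemma treats one group.

**Lemma 15** *Let $m=2$. For every $q\ge1$ there is $\eta_q\in(0,1)$ with the following property. Take departments $I,I'$ of length $2$, departments $O,O'$ of length $4$, and departments $u_1,\dots,u_{2q}$ of lengths at least $2$. Suppose that*
$$\sum_i(\ell_{u_i}-2)\le\eta_q,\qquad\gamma:=\sum_{i\text{ even}}\ell_{u_i}-\sum_{i\text{ odd}}\ell_{u_i}>0.$$
*Then there are weights such that, in every optimal layout, the gaps between the departments of one of the rows sum to $\gamma$.*

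**Proof.** Let $F_1=|x_I-x_O|+|x_{I'}-x_{O'}|$, and let $F_2$ be the length of the walk $x_I,x_{u_1},\dots,x_{u_{2q}},x_{I'}$. Choose weights by Lemma 9. Call a layout *regular* if, up to reflection and exchange of the rows, its rows read
$$I,u_1,u_3,\dots,u_{2q-1},O'\qquad\text{and}\qquad O,u_2,u_4,\dots,u_{2q},I'.$$

First let all $u_i$ have length $2$, and consider any layout with $F_1=0$. Each row contains one of $I,O$ and one of $I',O'$. The first and last departments of the two rows are therefore four distinct departments, of total length at most $12$. All departments together have length $4q+12$. If $W$ is the distance between the extreme centers, adding over both rows gives $2W\ge4q+12-6$. Thus $F_2\ge W\ge2q+3$.

Suppose that $F_2=2q+3$. Then the walk is monotone, say from $x_I=0$ to $x_{I'}=2q+3$, and there are no gaps between departments. The $u_i$ in the row of $I$ have centers $2,4,\dots$, and those in the row of $O$ have centers $3,5,\dots$. The last department in the row of $I$ has center $2q+3$ and an odd left endpoint. It is therefore $O'$, and that row contains $q$ of the $u_i$. Monotonicity now gives $x_{u_i}=i+1$, so the layout is regular.

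Fix the rows and the order within each row. The corresponding layouts with $x_I=0$, $F_1=0$ and $F_2\le2q+4$ form a compact set. There are finitely many such sets. Hence there is $\eta_q\in(0,1)$ such that $F_1=0$ and $F_2\le2q+3+\eta_q$ imply regularity.

Now take the given lengths, and put $T=3+\sum_{i\text{ even}}\ell_{u_i}\le2q+3+\eta_q$. Consider the regular layout with $x_I=x_O=0$ whose only gap between departments has length $\gamma$ and precedes $O'$. It has $F_1=0$. Compared with the layout above, each center has moved to the right by an amount in $[0,\eta_q]$. So the walk is still monotone, and $F_2=T$.

Every optimal layout therefore has $F_1=0$ and $F_2\le T$. Shrinking each $u_i$ to length $2$ about its center shows that the layout is regular. The row of $O$ then gives $|x_I-x_{I'}|\ge T$, and equality holds because $F_2\le T$. The gaps between $I$ and $O'$ sum to $T-3-\sum_{i\text{ odd}}\ell_{u_i}=\gamma$. $\square$

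**Lemma 16** *Let $k\ge d\ge1$ be integers, let $p>k2^d$ be prime, and put $G=\mathbb F_p^{k+1}$ and $t=p^{k-d}$. There are functions $\varphi_y:G\to\mathbb Q_{\ge0}$, indexed by a set $Y$ with $|Y|\ge2^{d(k-2)}/k$, with the following property. For each $y\in Y$ there are pairwise disjoint sets $C_1,C_1',\dots,C_t,C_t'\subseteq G$, of a common size at most $p^d$, such that for all $j\in[t]$ and $y'\in Y$,*
$$\varphi_{y'}(C_j')-\varphi_{y'}(C_j)=\begin{cases}1,&y'=y,\\0,&y'\ne y.\end{cases}$$

**Proof.** The squared Euclidean norm takes at most $k4^d$ values on $\{0,\dots,2^d-1\}^k$. Let $Y$ be a largest set of points of equal norm. For $y\in Y$, define the linear form $f_y(v_0,v)=v_0+y^\top v$ on $G$. Write $y=\sum_{i=0}^{d-1}2^iy^{(i)}$ with $y^{(i)}\in\{0,1\}^k$. Let $H_y\subseteq G$ be the span of the $d$ vectors $(-y^\top y^{(i)},\,y^{(i)})$. Then $f_y$ vanishes on $H_y$.

Suppose that $f_{y'}$ vanishes on $H_y$ for some $y'\in Y$. Each integer $(y'-y)^\top y^{(i)}$ is then divisible by $p$ and has absolute value less than $p$, so it is zero. Hence $(y'-y)^\top y=0$. Since $y$ and $y'$ have equal norms, $y'=y$. Thus for $y'\ne y$, the form $f_{y'}$ takes every value equally often on every coset of $H_y$.

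Define $\varphi_y$ as the representative of $f_y$ in $\{0,\dots,p-1\}$, divided by $|H_y|$. Each of the hyperplanes $f_y=0$ and $f_y=1$ contains $p^k/|H_y|\ge t$ cosets of $H_y$. Choose the $C_j$ among the cosets in the first hyperplane and the $C_j'$ among those in the second. $\square$

**Proof of Theorem 14.** The upper bound is Lemma 6. For the lower bound put
$$\lambda=\log n,\qquad k=\lfloor\lambda^{2/3}\rfloor,\qquad d=\Big\lfloor\frac{\lambda-1}{k+1}-\log(2k)\Big\rfloor.$$
For large $n$ we have $1\le d\le\lambda^{1/3}\le k$ and $dk=\lambda-O(\lambda^{2/3}\log\lambda)$. By Bertrand's postulate there is a prime $p$ with $k2^d<p\le k2^{d+1}$. Apply Lemma 16, and let the numbers $\gamma_y$, $y\in Y$, be $\eta,2\eta,4\eta,\dots$ for a small $\eta>0$.

For each $v\in G$ take a department of length
$$2+\sum_{y\in Y}\gamma_y\varphi_y(v).$$
Choose $\eta$ so small that the total excess of these lengths over $2$ is at most $\min_{q\le p^d}\eta_q$. Add $2t$ departments of length $2$ and $2t$ of length $4$. So far there are $p^{k+1}+4t\le2p^{k+1}\le n$ departments, and we pad the list with departments of length $2$.

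Fix $y\in Y$. For each $j\in[t]$, form a group as in Lemma 15. Its odd-numbered departments are those of $C_j$, its even-numbered departments are those of $C_j'$, and it has its own four departments $I,I',O,O'$. These groups are disjoint, and each has $\gamma=\gamma_y<1$. Use the weights of Lemma 15 within the groups and zero weights elsewhere.

In every optimal layout, the gaps of length at most $\gamma_y$ then have total length at least $t\gamma_y$. Lemma 10 gives $\sigma(n,2)\ge t|Y|/3$. Finally,
$$\log(t|Y|)\ge d(k-d)+d(k-2)-\log k=2\lambda-O(\lambda^{2/3}\log\lambda).\qquad\square$$

## 5 Summary and Open Questions

The reduction of the (MRFLP) to a space-free problem does not require integer lengths. For arbitrary positive lengths, $O(n^2\log n)$ spaces suffice for all non-negative weights. With between $3$ and $n/2$ rows, no choice of spaces that is independent of the weights has a smaller worst-case order. For a fixed number of at least three rows and integer lengths bounded by $L\ge48$, powers of two are optimal up to a constant factor until $\log L$ reaches the order $n\log n$. Beyond that point Theorem 1 is optimal in the same sense.

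These results concern the worst-case size of the model. For instances with small integer lengths, the spaces of [8] or Lemma 7 remain the smaller choice, and we claim no computational gain there.

Two questions remain open. The first is the exact order of $\sigma(n,2)$. The second is how far the size $O(n^4)$ in Lemma 8 can be lowered by a polynomial-time construction.
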